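# Barrier-free incentive coordination for non-convex optimal control problems

Claude

*Autonomous unpublished manuscript*

When an optimal control problem is decomposed along the time axis, the high-level problem can inherit its poor local minima. It is asked how many incentive parameters are needed to remove the barriers around them. The control sets are compact, the system is one-stage controllable, and the costs are arbitrary continuous functions. The subproblems are solved globally, with ties counted at their worst. For $M$ stages and $n$ state variables, one fixed family of quartic incentives with $M(2n+1)+1$ parameters gives the correct optimal cost and path-connected strict sublevel sets for every such problem. No family definable in an o-minimal structure does so with fewer parameters; this includes semi-algebraic families and the usual neural networks. More generally, with $K$ initial states, the least number for which all strict sublevel sets above the optimal cost are $(d-1)$-connected is exactly $M[(K+d)(n+1)-1]+1$.

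## 1. Introduction

In incentive coordination a long control problem is cut into short subproblems. Each is charged a terminal cost, called an incentive, and a high-level problem tunes these charges to minimize the true cost. Bromberg *et al.* (1989) used the incentives $\frac12Q|y|^2+p_jy$, where $y$ is the end state of subproblem $j$. Under technical conditions, which include continuity of the low-level solutions, they showed that local minima of the two levels correspond. Poor local minima are thus passed upward along with good ones. If the subproblems are solved globally, however, their solutions can jump, and a continuous change of incentives may carry the trajectory across a ridge without paying for it. Can one finite-dimensional family of incentives remove every barrier from every problem? If so, how many parameters must it have?

The nearest earlier results concern the optimization of policies. Kim *et al.* (2024) compare the local minima of one-shot optimization and dynamic programming. Bhandari and Russo (2024) exclude suboptimal stationary points under conditions that include closure of the policy class under policy improvement. For finite Markov decision processes, Müller and Montúfar (2022) construct monotone paths to the optimum in the space of all policies. Zeng *et al.* (2023) obtain connected superlevel sets for networks whose first layer is at least twice as wide as the number of states. These guarantees either tie the parametrization to the problem or let its size grow with the number of states. Here the states form a continuum, and the family is fixed before the problem is known.

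Ideas are borrowed from three other subjects. The use of sublevel sets and non-increasing paths to describe a landscape follows work on neural networks, such as Venturi *et al.* (2019). Lower bounds on the dimension of a coordinator's messages go back to Mount and Reiter (1974), whose messages serve to verify an outcome. Finally, functions with prescribed global minimizers are the subject of Perles' problem on neighbourly embeddings (Kalai and Wigderson 2008). For $k$ points in $\mathbb R^n$, the number $k(n+1)$ appears there as a dimension count (Vassiliev 1998). Leroux and Rademacher (2021) treat points with distinct first coordinates by polynomials in that coordinate. Their device is used below, with an added term that fixes the other coordinates.

The present work answers both questions for one-stage controllable problems with compact control sets and globally solved subproblems. Roughly speaking, among families of reasonable (o-minimal) description, the $Mn+1$ parameters of quadratic coordination, counting $Q$, are exactly what is needed to reach the optimal cost. Removing all barriers costs exactly $n+1$ more per stage. So does each further initial state, and each further degree of connectivity. The results concern the shape of the high-level problem, and no fast algorithm is claimed.

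## 2. Problem formulation

Let $\xi_1,\dots,\xi_K\in\mathbb R^n$ be distinct initial states, all to be served by the same incentives. The usual case is $K=1$.

*Basic problem:* (P)

$$\min_{u_j\in U_j}J(x_0,u),\qquad J(x_0,u)=\sum_{j=0}^{M-1}g_j(x_j,u_j)+g_M(x_M),\qquad x_{j+1}=f_j(x_j,u_j)\tag{2.1}$$

*Assumption 1*

Each $U_j$ is a non-empty compact subset of a Euclidean space and is the closure of its interior. The $g_j$ are continuous and the $f_j$ are $C^1$.

*Assumption 2: One-stage controllability*

For every $x$, the matrix $\partial f_j(x,u)/\partial u$ has rank $n$ for a dense set of $u\in U_j$.

A pair $(x,u)$ is called *regular* if $u$ is interior to $U_j$ and this rank is $n$. States are written $y=(t,z)\in\mathbb R\times\mathbb R^{n-1}$.

*Remark 1*

For each $x$, the controls giving regular pairs are open and dense, and $f_j(x,\cdot)$ is an open map on them. Hence a control can be perturbed arbitrarily little so that the pair is regular and the next state avoids finitely many given values of $t$.

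Let $X_0=\{\xi_1,\dots,\xi_K\}$ and $X_{j+1}=f_j(X_j\times U_j)$. These sets are compact. Let $V_j$ be the optimal cost-to-go, which is continuous, with $V_M=g_M$. Put $J^*=\sum_iV_0(\xi_i)$. A tuple of incentives is an element $I=(I_0,\dots,I_{M-1})$ of $\mathcal C=\prod_jC(X_{j+1})$.

*Subproblem:* (P – $j$)

$$\min_{u\in U_j}\ g_j(x_j,u)+I_j(f_j(x_j,u))\tag{2.2}$$

The term $g_M$ enters no subproblem. It may be regarded as the optimal cost of a final stage, which needs no incentive. Adding a constant to $I_j$ has no effect on the solutions.

*Definition 1: Responses*

The *regret* $e_j(I_j;x,u)\ge0$ is the amount by which the objective in (2.2), at state $x$ and control $u$, exceeds its global minimum. A control sequence from a given initial state is an *$\varepsilon$-response* to $I$ if $e_j(I_j;x_j,u_j)\le\varepsilon$ for every $j$. A $0$-response is called a *response*. Set

$$\mathcal J_\varepsilon(I)=\sum_{i=1}^K\max\{J(\xi_i,u):u\text{ is an $\varepsilon$-response to $I$ from }\xi_i\},\qquad \mathcal J=\mathcal J_0\tag{2.3}$$

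Regret is jointly continuous and the controls range over compact sets, so $\mathcal J_\varepsilon(I)$ is upper semicontinuous in $(I,\varepsilon)$. In particular, if $\mathcal J<c$ on a compact subset of $\mathcal C$, then $\mathcal J_\varepsilon<c$ there for some $\varepsilon>0$.

A *family with $N$ parameters* consists of a set $P\subset\mathbb R^N$ and continuous functions $I_j(p,y)$ on $P\times\mathbb R^n$. Parameters may be shared between stages.

*Incentive coordination:* (P – H)

$$\min_{p\in P}J^{\mathrm I}(p),\qquad J^{\mathrm I}(p)=\mathcal J\big(I_0(p,\cdot),\dots,I_{M-1}(p,\cdot)\big)\tag{2.4}$$

*Definition 2: $d$-exact family*

Fix $n$, $M$, $K$ and $d\ge0$. A family is *$d$-exact* if, for every problem satisfying Assumptions 1 and 2 and every $c>J^*$, the set

$$S_c=\{p\in P:J^{\mathrm I}(p)<c\}$$

is $(d-1)$-connected. This means that $S_c$ is non-empty and that, for $1\le i\le d$, every continuous map from the boundary of the $i$-cube into $S_c$ extends over the cube.

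Thus $0$-exactness says that $\inf J^{\mathrm I}=J^*$. A $1$-exact family is also *barrier-free*: any two parameters with cost below $c$ are joined by a path with cost below $c$.

*Definition 3: The families $\mathcal L_k$ and $\mathcal S_k$*

For $k\ge1$, the *linear family* $\mathcal L_k$ consists of the incentives

$$I_j(y)=Q_j\,(t^{2k}+|z|^2)+\sum_{\nu=1}^{2k-1}\alpha_{j\nu}t^\nu+\sum_{\nu=0}^{k-1}t^\nu\beta_{j\nu}^{\mathrm T}z\tag{2.5}$$

with free $Q_j,\alpha_{j\nu}\in\mathbb R$ and $\beta_{j\nu}\in\mathbb R^{n-1}$. It has $k(n+1)$ parameters per stage.

The *shared family* $\mathcal S_k$ is obtained by setting every $Q_j$ equal to one parameter $Q>0$ and, if $k\ge2$, adding the term $Q^{-1}\alpha_{j,2k-2}|z|^2$ to (2.5). Its number of parameters is

$$N^*(k)=M[k(n+1)-1]+1\tag{2.6}$$

For fixed $Q$ its incentives are affine in the remaining parameters.

*Remark 2*

The family $\mathcal S_1$ is that of Bromberg *et al.* (1989), with $Q$ treated as a variable. The incentives of $\mathcal L_2$ are the linear combinations of $t,\ t^2,\ t^3,\ t^4+|z|^2$ and the components of $z$ and $tz$.

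## 3. Removal of barriers by polynomial incentives

This section shows that $\mathcal L_k$ and $\mathcal S_k$ are $d$-exact when $k\ge K+d$. First, sublevel sets are shown to be contractible when all continuous incentives are allowed (Lemmas 1 and 2). Next, the two families are shown to imitate any function at $k$ suitable points while lying almost above it elsewhere (Lemma 3). Along a $d$-parameter deformation, only $K+d$ points per stage have to be imitated at once (Lemmas 4 and 5). These facts are combined in Theorem 1.

The first lemma is the standard interchange argument for penalty methods.

**Lemma 1**

Let $0\le s<s'\le1$. If $u$ minimizes $(1-s)\phi_0+s\phi_1$ and $u'$ minimizes $(1-s')\phi_0+s'\phi_1$ over the same set, then $\phi_0(u)\le\phi_0(u')$ and $\phi_1(u')\le\phi_1(u)$.

*Proof*

Put $a=\phi_0(u')-\phi_0(u)$ and $b=\phi_1(u')-\phi_1(u)$. Then

$$(1-s)a+sb\ \ge\ 0\ \ge\ (1-s')a+s'b$$

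Eliminating $b$ gives $(s'-s)a\ge0$. Eliminating $a$ gives $(s'-s)b\le0$. □

**Lemma 2**

For $c>J^*$, the set $\{I\in\mathcal C:\mathcal J(I)<c\}$ is contractible.

*Proof*

For $j=M-1,\dots,0$ in turn, move $I_j$ along a straight segment to $V_{j+1}$. During this move the later incentives are optimal cost-to-go functions. Hence the cost of a response from time $j$ onward is $g_j(x_j,u_j)+V_{j+1}(x_{j+1})$. The earlier subproblems are unaffected, so Lemma 1 shows that $\mathcal J$ does not increase. The homotopy ends at $(V_1,\dots,V_M)$, where $\mathcal J=J^*$. □

Let $A\subset\mathbb R^n$ be a non-empty finite set of points $a=(t_a,z_a)$ with distinct $t_a$. Let $R(t)$ be the vector polynomial of degree less than $|A|$ with $R(t_a)=z_a$. For $m\ge|A|$ define

$$\Pi_m=(1+t^2)^{m-|A|}\prod_{a\in A}(t-t_a)^2,\qquad Z=|z-R(t)|^2\tag{3.1}$$

Both functions are non-negative, and their common zero set is $A$.

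Suppose that $w$ is bounded and upper semicontinuous on a compact set $X$, that $G$ is continuous, and that $G>w$ on $A\cap X$. The set $\{G\le w\}$ is then compact and misses $A$. Therefore

$$G+\lambda\Pi_m+\mu Z>w\ \text{ on }X\quad\text{whenever $\lambda$ and $\mu$ are both large}\tag{3.2}$$

**Lemma 3**

Let $h$ be continuous on a compact set $X\supset A$, and let $\eta>0$. Up to an additive constant, a single-stage incentive $H$ with $H=h$ on $A$ and $H>h-\eta$ on $X$ can be found:

(a) in $\mathcal L_k$, if $|A|\le k$;

(b) in $\mathcal S_k$ for every sufficiently large $Q$, if $|A|\le k$;

(c) in $\mathcal S_k$ for every $Q>0$, if $|A|\le k-1$.

*Proof*

In each case $H=G+\lambda\Pi_m+\mu Z$ with $G=h$ on $A$, and (3.2) is applied to $w=h-\eta$. It remains to check membership in the family.

For (a), let $G$ be the Lagrange polynomial in $t$ of degree less than $|A|$. Take $m=k$ and $\lambda=\mu$.

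For (b), take the same $G$ and $m$, and $\lambda=Q$. If $k=1$, take $\mu=Q$. If $k\ge2$, let $\pi$ and $\zeta$ be the coefficients of $t^{2k-2}$ in $\Pi_k$ and $|R|^2$. The polynomial $G$ has no such term, so membership requires $\mu=Q+Q^{-1}(Q\pi+\mu\zeta)$. The solution $\mu=(Q+\pi)/(1-\zeta/Q)$ tends to infinity with $Q$.

For (c), let $G$ be $Q(t^{2k}+|z|^2)$ plus a polynomial in $t$ of degree at most $k-2$. Take $m=k-1$ and $\mu=\lambda/Q$. Since $|R|^2$ has degree at most $2k-4$, the coefficient of $t^{2k-2}$ in $H$ is $\lambda$. The coefficient of $|z|^2$ is $Q+\lambda/Q$, as required. □

In the rest of this section $D=[0,1]^d$. For $d=0$ this is a point, with empty boundary.

**Lemma 4**

For every $\rho>0$ there are finitely many non-empty closed cells $C_\gamma\subset D$, each with a label in $\{1,\dots,K\}$ and a centre $\theta_\gamma\in D$, such that:

(a) $C_\gamma$ lies within distance $2\rho$ of $\theta_\gamma$;

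(b) the cells of each label cover $D$;

(c) each point of $D$ lies in at most $K+d$ cells, and each point of $\partial D$ in at most $K+d-1$.

*Proof*

Take a finite $\rho$-net $\{\theta_\nu\}$ in $D$ and weights $w_{i\nu}\in(0,\rho^2)$. Let $C_{i\nu}$, with label $i$ and centre $\theta_\nu$, be the set of $\theta\in D$ at which the index $\nu$ minimizes $|\theta-\theta_\nu|^2+w_{i\nu}$. Discard the empty cells. Then (a) and (b) hold.

Suppose that $\theta$ lies in at least $K+m$ cells. Choose one of these cells for each label, and compare $m$ of the others with the chosen cell of the same label. This gives $m$ equations of the form $\ell(\theta)=w_{i\nu}-w_{i\nu'}$. The left sides are affine in $\theta$, and the right sides are independent linear forms in $w$.

If $\theta$ is confined to an affine space of dimension less than $m$, such a system is solvable only for $w$ in a proper affine subspace. Apply this to $\mathbb R^d$ with $m=d+1$, and to each facet of $D$ with $m=d$. There are finitely many systems, so almost every $w$ gives (c). □

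**Lemma 5**

Let $\theta\mapsto I^\theta$ be a continuous map from $D$ to $\mathcal C$, and let $\varepsilon>0$. There are continuous functions $h_j$ on $D\times X_{j+1}$ and non-empty finite sets $A_j(\theta)\subset X_{j+1}$ with the following properties.

(a) The points of $A_j(\theta)$ have distinct $t$-coordinates. There are at most $K+d$ of them, and at most $K+d-1$ for $\theta$ in a neighbourhood of $\partial D$.

(b) $A_j(\theta')\subset A_j(\theta)$ for all $\theta'$ near $\theta$.

(c) If $H\in\mathcal C$ satisfies, for every $j$,

$$H_j>h_j(\theta,\cdot)-\tfrac\varepsilon4\ \text{ on }X_{j+1},\qquad H_j<h_j(\theta,\cdot)+\tfrac\varepsilon4\ \text{ on }A_j(\theta)\tag{3.3}$$

then every response to $H$ is an $\varepsilon$-response to $I^\theta$.

*Proof*

By uniform continuity, choose $\rho$ so that each $e_j(I_j^\theta;x,u)$ changes by at most $\varepsilon/4$ when $\theta$ moves by at most $3\rho$. Take the cells of Lemma 4. For a cell $C_\gamma$ with label $i$, choose a response to $I^{\theta_\gamma}$ from $\xi_i$.

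Use Remark 1 to perturb these trajectories, working forward in time. One obtains trajectories $(x_j^\gamma,u_j^\gamma)$ made of regular pairs, whose regrets for $I^{\theta_\gamma}$ are below $\varepsilon/4$. They can be chosen so that, at each time $j\ge1$, the states $x_j^\gamma$ have distinct $t$-coordinates.

The implicit function theorem now gives $\delta>0$ with the following property. For every $\gamma$, $j$ and $x\in X_j$ with $|x-x_j^\gamma|\le\delta$, there is $v\in U_j$ such that

$$f_j(x,v)=x_{j+1}^\gamma,\qquad e_j(I_j^\theta;x,v)\le\varepsilon/2\quad\text{whenever }|\theta-\theta_\gamma|\le3\rho\tag{3.4}$$

By compactness and Lemma 4(c), one can choose $0<r\le\rho/M$ so that no point of $D$ is within $Mr$ of more than $K+d$ cells. One can also require that no point near $\partial D$ is within $Mr$ of more than $K+d-1$ cells. Define

$$\Gamma_j(\theta)=\{\gamma:\operatorname{dist}(\theta,C_\gamma)\le jr\},\qquad A_j(\theta)=\{x_{j+1}^\gamma:\gamma\in\Gamma_j(\theta)\}$$

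Properties (a) and (b) follow. Next define

$$\chi_j(\theta,y)=\min_\gamma\max\Big\{\frac{|y-x_{j+1}^\gamma|}{\delta},\ \frac{\operatorname{dist}(\theta,C_\gamma)}{r}-j\Big\},\qquad h_j(\theta,\cdot)=I_j^\theta+\varepsilon\chi_j(\theta,\cdot)\tag{3.5}$$

The function $\chi_j(\theta,\cdot)$ is non-negative and vanishes on $A_j(\theta)$. Wherever it is below $1$, the point $y$ is within $\delta$ of $x_{j+1}^\gamma$ for some $\gamma\in\Gamma_{j+1}(\theta)$.

Let $(x_j,u_j)$ be a response to an $H$ satisfying (3.3). It is claimed that each $x_j$ is within $\delta$ of $x_j^\gamma$ for some $\gamma\in\Gamma_j(\theta)$. For $j=0$ this is Lemma 4(b).

Assume the claim for some $j<M$. Then $|\theta-\theta_\gamma|\le2\rho+jr\le3\rho$, so (3.4) supplies a control $v$ at $x_j$. Optimality of $u_j$ gives

$$g_j(x_j,u_j)+H_j(x_{j+1})\le g_j(x_j,v)+H_j(x_{j+1}^\gamma)$$

Insert (3.3) on both sides and subtract the optimal value of the subproblem with incentive $I_j^\theta$. This yields

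$$e_j(I_j^\theta;x_j,u_j)+\varepsilon\chi_j(\theta,x_{j+1})<e_j(I_j^\theta;x_j,v)+\varepsilon/2\le\varepsilon\tag{3.6}$$

Both terms on the left are non-negative. Thus $\chi_j(\theta,x_{j+1})<1$, which is the claim for $j+1$. Also the regret at stage $j$ is below $\varepsilon$, which proves (c). □

**Theorem 1**

If $k\ge K+d$, then $\mathcal L_k$ and $\mathcal S_k$ are $d$-exact.

*Proof*

The hypothesis persists when $d$ is lowered. It is therefore enough to extend a given continuous map $p:\partial D\to S_c$ over $D$. For $d=0$ this means finding a point of $S_c$.

By Lemma 2, the incentives of $p(\theta)$ extend to a continuous map $\theta\mapsto I^\theta\in\mathcal C$ on $D$ with $\mathcal J(I^\theta)<c$. Choose $\varepsilon>0$ with $\mathcal J_\varepsilon(I^\theta)<c$ on $D$, and apply Lemma 5.

For $\mathcal S_k$, the weight $Q$ is chosen first. Apply Lemma 3(b) at a point $\theta_0$, with $h=h_j(\theta_0,\cdot)$, $A=A_j(\theta_0)$ and $\eta=\varepsilon/8$. By Lemma 5(b), the resulting incentives satisfy (3.3) on a neighbourhood of $\theta_0$ that does not depend on $Q$. Compactness then gives $Q_1$ such that (3.3) is solvable for all $\theta\in D$ and all $Q\ge Q_1$.

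In the neighbourhood of $\partial D$ given by Lemma 5(a), Lemma 3(c) makes (3.3) solvable for every $Q>0$. Choose a continuous $Q(\theta)>0$ that agrees with the given weight on $\partial D$ and is at least $Q_1$ outside that neighbourhood. For $\mathcal L_k$ this step is omitted and Lemma 3(a) is used.

For each $\theta$ and $j$, consider the remaining stage-$j$ parameters, together with an additive constant, for which (3.3) holds. They form a non-empty convex set. Each of its elements also satisfies (3.3) at all nearby $\theta'$, by Lemma 5(b) and the strictness of the inequalities. A partition of unity therefore gives a continuous selection, as in Browder (1968).

Dropping the constants gives a continuous map $\tilde p:D\to P$, with incentives $H^\theta$. By Lemma 5(c),

$$J^{\mathrm I}(\tilde p(\theta))\le\mathcal J_\varepsilon(I^\theta)<c$$

It remains to deform $p$ to $\tilde p$ on $\partial D$ within $S_c$. For $j=0,\dots,M-1$ in turn, move the stage-$j$ parameters linearly from $p(\theta)$ to $\tilde p(\theta)$. For $\mathcal S_k$ the weight $Q(\theta)$ stays fixed. In both families the intermediate incentives are

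$$\big(H_0^\theta,\dots,H_{j-1}^\theta,\ (1-s)I_j^\theta+sH_j^\theta,\ I_{j+1}^\theta,\dots,I_{M-1}^\theta\big)\tag{3.7}$$

Take a response to (3.7) and measure its regrets with $I^\theta$. Its first $j$ controls begin a response to $H^\theta$, so their regrets are at most $\varepsilon$. For the same reason, every solution of (P – $j$) at $x_j$ with incentive $H_j^\theta$ has regret at most $\varepsilon$. By Lemma 1, so does the actual control at stage $j$. The later regrets are zero.

The cost along (3.7) is thus at most $\mathcal J_\varepsilon(I^\theta)<c$. Hence $p$ is homotopic in $S_c$ to a map that extends over $D$, and so $p$ extends. □

*Remark 3*

The proof for $\mathcal L_k$ applies unchanged to any larger finite-dimensional linear space of single-stage incentives, such as all polynomials of degree at most $2k$.

## 4. The least number of incentive parameters

It is now shown that the parameter counts in Theorem 1 cannot be lowered. Lemma 6 shows that a $d$-exact family must nearly produce $K+d$ prescribed global minimizers at every stage simultaneously. Theorem 2 converts this into a bound on dimension.

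Some regularity is needed before parameters can be counted, since one real number can encode many.

*Definition 4: Tame family*

A family is *tame* if, for some closed ball $Y\subset\mathbb R^n$, the set $P$ and the restrictions of the $I_j$ to $P\times Y$ are definable in an o-minimal expansion of the real field.

Semi-algebraic families, including $\mathcal L_k$ and $\mathcal S_k$, are tame. So are linear spans of finitely many analytic functions, and feedforward networks with ReLU, sigmoid or tanh units (van den Dries and Miller 1994).

Two facts from van den Dries (1998, Chapter 4) will be used. A definable map does not increase dimension. A non-empty definable set $E$ satisfies $\dim(\bar E\setminus E)<\dim E$.

The theorem of Knaster *et al.* (1929) is also needed. Suppose that closed subsets $E_l$ of a simplex are indexed by its vertices, and that each face is covered by the sets of its own vertices. Then all the $E_l$ have a common point.

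**Lemma 6**

Let a family be $d$-exact and put $k=K+d$. Let $Y$ be a closed ball of diameter at most $1$. For $j=1,\dots,M$, let $a_{j1},\dots,a_{jk}$ be distinct points of $Y$ and let $h_j$ be a polynomial. For every $\varepsilon>0$ there are $p\in P$ and points $y_{jl}\in Y$ such that, for all $j$ and $l$,

$$|y_{jl}-a_{jl}|\le\varepsilon,\qquad I_{j-1}(p,y_{jl})-h_j(y_{jl})\le\min_Y\big[I_{j-1}(p,\cdot)-h_j\big]+\varepsilon\tag{4.1}$$

*Proof*

Put $a_{0l}=\xi_{\min(l,K)}$, and call the trajectory $a_{0l},\dots,a_{Ml}$ *lane $l$*. Take $U_j=Y$, $f_j(x,u)=u$ and $h_0=0$. Define

$$q_j(x,u)=\prod_{l=1}^k\big(|x-a_{jl}|^2+|u-a_{j+1,l}|^2\big),\qquad g_j(x,u)=h_j(x)-h_{j+1}(u)+\eta\,q_j(x,u)\tag{4.2}$$

Here $\eta>0$ is so small that $\eta q_j\le\varepsilon$ on $X_j\times Y$. For each non-empty $\tau\subset\{K,\dots,k\}$ take the terminal cost

$$g_M^\tau=h_M+\psi_\tau,\qquad\psi_\tau(x)=\prod_{l\in\{1,\dots,K-1\}\cup\tau}|x-a_{Ml}|^2\tag{4.3}$$

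These problems satisfy Assumptions 1 and 2. They have the same subproblems, and hence the same responses.

The cost of a trajectory in problem $\tau$ telescopes to $\eta\sum_jq_j+\psi_\tau(x_M)\ge0$. From $\xi_i$ with $i<K$, it vanishes exactly on lane $i$. From $\xi_K$, it vanishes exactly on the lanes $l\in\tau$. Thus $J^*=0$.

By compactness there is $c>0$ such that, in each problem, a trajectory of cost below $c$ stays within $\varepsilon$ of a zero-cost lane from its own initial state. Let $S^\tau$ be the set $S_c$ of problem $\tau$. Since $Y$ has diameter at most $1$, enlarging $\tau$ does not increase $\psi_\tau$ on $Y$. Hence $S^\tau\subset S^{\tau'}$ when $\tau\subset\tau'$.

Let $\Sigma$ be the $d$-simplex with vertices $K,\dots,k$, and let $\Sigma_\tau$ be its faces. Each $S^\tau$ is $(d-1)$-connected. By induction on the dimension of the faces, one can therefore build a continuous map $\Theta:\Sigma\to P$ with $\Theta(\Sigma_\tau)\subset S^\tau$ for every $\tau$.

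Let $E_l$ be the set of $\theta\in\Sigma$ for which some response to $\Theta(\theta)$ from $\xi_K$ stays within $\varepsilon$ of lane $l$. This set is closed, and $\Sigma_\tau\subset\bigcup_{l\in\tau}E_l$. So there is a point $\theta$ in all the $E_l$.

For $p=\Theta(\theta)$, each of the lanes $K,\dots,k$ is followed within $\varepsilon$ by a response from $\xi_K$. Each lane $l<K$ is so followed by a response from $\xi_l$. Let $y_{jl}$ be the states of these responses. The point $y_{jl}$ minimizes

$$I_{j-1}(p,\cdot)-h_j+\eta\,q_{j-1}(y_{j-1,l},\cdot)$$

over $Y$, and the last term lies in $[0,\varepsilon]$. This gives (4.1). □

**Theorem 2**

Let a tame family with $N$ parameters be $d$-exact, and put $k=K+d$. Then $N\ge N^*(k)$. Moreover, if one of the incentives depends on only $N'$ of the coordinates of $p$, then $N'\ge k(n+1)$.

*Proof*

Shrink the ball $Y$ of Definition 4 to diameter at most $1$. Choose disjoint closed balls $B_1,\dots,B_k\subset Y$ and a point $b\in Y$ outside them.

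For $j=1,\dots,M$, let $m_{jl}(p)$ be the minimum of $I_{j-1}(p,\cdot)$ over $B_l$. Let $\hat y_{jl}(p)$ be the lexicographically first minimizer. The map

$$\Psi(p)=\Big((\hat y_{jl})_{j,l},\ \ (m_{jl}-m_{j1})_{j,\,l\ge2},\ \ \frac1{1+|I_0(p,b)-m_{11}|}\Big)\in\mathbb R^{N^*(k)}\tag{4.4}$$

is definable, and its last coordinate is never zero.

Fix arbitrary points $a_{jl}$ interior to $B_l$ and arbitrary real numbers $w_{jl}$ with $w_{j1}=0$. It will be shown that $(a,w,0)$ is in the closure of $\Psi(P)$.

Choose polynomials $G_j$ with $G_j(a_{jl})=w_{jl}$. For $L>0$ put

$$h_j=G_j+L\psi_j,\qquad\psi_j(y)=\prod_l|y-a_{jl}|^2$$

Apply Lemma 6 with $\varepsilon$ so small that $y_{jl}\in B_l$ and $h_j(y_{jl})+\varepsilon\le w_{jl}+1/L$. Write $\kappa_j$ for the minimum in (4.1). Then $I_{j-1}(p,\cdot)-\kappa_j\ge h_j$ on $Y$, and so

$$G_j(\hat y_{jl})+L\psi_j(\hat y_{jl})\ \le\ m_{jl}-\kappa_j\ \le\ w_{jl}+1/L\tag{4.5}$$

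Let $L\to\infty$. The only zero of $\psi_j$ in $B_l$ is $a_{jl}$, so $\hat y_{jl}\to a_{jl}$. Then (4.5) gives $m_{jl}-\kappa_j\to w_{jl}$. Also

$$I_0(p,b)-m_{11}\ge G_1(b)+L\psi_1(b)-1/L\to\infty$$

Thus $\Psi(p)\to(a,w,0)$.

The set $\overline{\Psi(P)}\setminus\Psi(P)$ therefore contains an open subset of a hyperplane in $\mathbb R^{N^*(k)}$. It follows that

$$N\ge\dim P\ge\dim\Psi(P)>N^*(k)-1$$

For the second statement, keep in (4.4) only the components of the given incentive, and form the last coordinate from that incentive. The resulting map takes values in $\mathbb R^{k(n+1)}$ and factors through a definable subset of $\mathbb R^{N'}$. The same argument applies. □

**Corollary 1**

The least number of parameters of a tame $d$-exact family is $M[(K+d)(n+1)-1]+1$. If each stage must have its own parameters, the least number is $(K+d)(n+1)$ per stage, and it is attained by a linear family.

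*Proof*

Combine Theorems 1 and 2. □

The first cases are listed in the Table.

| Required of all $S_c$, $c>J^*$ | All stages together | Each separate stage |
|---|---|---|
| Non-empty | $Mn+1$ | $n+1$ |
| Also path connected | $M(2n+1)+1$ | $2n+2$ |
| Also simply connected | $M(3n+2)+1$ | $3n+3$ |

*Least numbers of parameters of a tame family for one initial state.*

A large number of parameters is not enough by itself, as the next result shows.

**Corollary 2**

For $K=1$, no family of polynomial incentives of degree at most three in $y$ is barrier-free. Thus four is the least possible degree.

*Proof*

Suppose that such a family is $1$-exact. Apply Lemma 6 with $Y$ centred at the origin, $a_{11}=v$ and $a_{12}=-v$, where $v\ne0$ is small. Take $h_1=|y-v|^2|y+v|^2$.

As $\varepsilon\to0$, one obtains cubics $H\ge h_1$ on $Y$ and points $m\pm w\to\pm v$ with $H(m\pm w)\to0$. Every cubic satisfies

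$$H(m+w)+H(m-w)=\tfrac32H(m)+\tfrac14\big[H(m+2w)+H(m-2w)\big]$$

The left side tends to zero. The right side is at least $\frac32h_1(m)$, which tends to $\frac32|v|^4>0$. This is a contradiction. The family $\mathcal L_2$ has degree four and is barrier-free by Theorem 1. □

## 5. Monotone descent and the cost-to-go

Theorem 1 allows a path to rise slightly above its starting cost. For one initial state and the family $\mathcal L_2$, even this can be avoided. The idea is to make an incentive imitate the actual cost-to-go at two states, one on the present trajectory and one near an optimal trajectory.

**Theorem 3**

Let Assumptions 1 and 2 hold, let $K=1$, and use $\mathcal L_2$. Suppose that $J^{\mathrm I}(p)-J^*=\Delta_0>\sigma>0$. Then there is a polygonal path from $p$ along which $J^{\mathrm I}$ never increases and which ends at cost at most $J^*+\sigma$. It has at most $1+2\lceil4M\ln(\Delta_0/\sigma)\rceil$ segments.

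*Proof*

Additive constants in the incentives are allowed throughout. Let $u$ be a response to the current incentives, with states $a_j$ and cost $c$.

Let $\mathcal N_j$ be the set of stage-$j$ incentives of $\mathcal L_2$ for which $u_j$ solves (P – $j$) at $a_j$ and every solution ends at $a_{j+1}$. Put $\mathcal N=\prod_j\mathcal N_j$. Then $\mathcal J=c$ on $\mathcal N$.

The set $\mathcal N$ is non-empty: add to each current incentive the function $\Pi_2+Z$ of (3.1) with $A=\{a_{j+1}\}$. Furthermore, suppose that $u$ is a response to some tuple $I'$. Then the segment from any point of $\mathcal N$ to $I'$ lies in $\mathcal N$, except possibly for $I'$ itself.

If $c>J^*$, put $\varepsilon=(c-J^*)/(4M)$. It suffices to prove the following claim.

*There is a tuple $I'$ in $\mathcal L_2$ with $\mathcal J(I')=c$ that has both $u$ and a trajectory of cost below $c-\varepsilon$ as responses.*

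Indeed, one segment leads from $p$ into $\mathcal N$. The next leads to $I'$, and the next into the set $\mathcal N$ of the cheaper response. The cost never increases, and each further pair of segments multiplies the optimality gap by at most $1-1/(4M)$.

To prove the claim, start with any $I\in\mathcal N$. Let $W_j(x)$ be the largest cost, from time $j$ onward, of a response started at $x\in X_j$. This function is bounded and upper semicontinuous, and it depends only on $I_j,\dots,I_{M-1}$. Also $W_M=V_M$.

Let $b_0,\dots,b_M$ be the states of an optimal trajectory. For $j=M-1,\dots,0$ in turn, try to replace $I_j$ by an element of $\mathcal N_j$ such that

$$W_j(b_j)<V_j(b_j)+4(M-j)\varepsilon\tag{5.1}$$

This cannot succeed at every stage, because $W_0(b_0)=c=J^*+4M\varepsilon$. Let $j$ be the first stage in this process at which it is impossible. Write $W=W_{j+1}$ and $a=a_{j+1}$.

Perturb the optimal control at $b_j$ as in Remark 1. By upper semicontinuity of $W$, this gives a control $v$ and a state $b=f_j(b_j,v)$ with $t_b\ne t_a$ and

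$$g_j(b_j,v)+W(b)<V_j(b_j)+4(M-j-1)\varepsilon+\varepsilon\tag{5.2}$$

With $A=\{a,b\}$ in (3.1), define

$$H=I_j+\kappa+\mu(t-t_a)^2+\lambda(\Pi_2+Z)$$

where $\kappa$ and $\mu$ are fixed by $H(a)=W(a)$ and $H(b)=W(b)+2\varepsilon$. Let $O$ be the set of $y\in X_{j+1}$ with $|t-t_a|<|t_b-t_a|/2$. For large $\lambda$,

$$H>W-\varepsilon\ \text{ on }X_{j+1},\qquad H>W+\varepsilon\ \text{ on }X_{j+1}\setminus O,\qquad H-I_j\ge\kappa\ \text{ on }O\tag{5.3}$$

The first two inequalities follow from (3.2). The third holds because $\Pi_2\ge(t-t_a)^2(t_b-t_a)^2/4$ on $O$, and it is an equality at $a$.

With incentive $H$, any solution $v'$ of (P – $j$) at $b_j$, ending at $y$, satisfies

$$g_j(b_j,v')+W(y)<g_j(b_j,v')+H(y)+\varepsilon\le g_j(b_j,v)+W(b)+3\varepsilon$$

By (5.2), $H$ achieves (5.1). Therefore $H\notin\mathcal N_j$.

Now consider (P – $j$) at $a_j$ with the incentive $H_s=(1-s)I_j+sH$. By the third inequality of (5.3), $u_j$ is best among the controls ending in $O$, and any of these that ties with it ends at $a$.

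The controls ending outside $O$ form a compact set. At $s=0$ all of them are strictly worse than $u_j$. At $s=1$ some are not, since $H\notin\mathcal N_j$. Hence there is a first $s^*\in(0,1]$ at which the best of them ties with $u_j$. Let $I'$ be $I$ with $I_j$ replaced by $H_{s^*}$. Then $u$ is a response to $I'$.

Let $u'$ be any solution at $s^*$ that ends at a point $y\notin O$. It is strictly worse than $u_j$ for $I_j$ and equally good for $H_{s^*}$. So it is strictly better for $H$. With (5.3) this gives

$$g_j(a_j,u')+W(y)+\varepsilon<g_j(a_j,u')+H(y)<g_j(a_j,u_j)+W(a)$$

Thus every response to $I'$ that leaves $O$ at this stage costs less than $c-\varepsilon$, and at least one does so. All other responses cost $c$. This proves the claim. □

*Remark 4*

Jumps in the low-level solution are essential. If that solution depended continuously on $p$, a path of incentives would give a path of controls with the same costs, and no barrier of (P) could be crossed. The paths of Theorem 3 cross plateaus of $J^{\mathrm I}$, whose interior points are non-strict local minima. Their construction uses an optimal trajectory, so it is an existence proof and not a search method.

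## 6. Conclusion

For one-stage controllable problems with compact control sets and globally solved subproblems, the barriers of a non-convex problem need not be passed to the high level. One fixed family of quartic incentives removes them all, however many local minima the basic problem has. Among tame families, the exact price is $n+1$ parameters per stage beyond those of quadratic coordination. The same price is paid for each additional initial state and each additional degree of connectivity. For one initial state and $2n+2$ linear coefficients per stage, the optimal cost can be approached from any incentive along a non-increasing polygonal path.

Two questions are left open. One is the least number of parameters when Assumption 2 is dropped, since states with equal first coordinates can then no longer be separated by perturbation. The other is to identify classes of problems for which the exits from the plateaus can be found efficiently.
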